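# The Worst-Case Cost of Line Configurations in Minimizing Law-Invariant Convex Risk under Constraint on Expected Value

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem

$$\inf_X \rho(X)\quad\text{subject to}\quad E[X]\ge z,\quad \tilde E[X]=x_r,\quad x_d\le X\le x_u\ \text{a.s.},$$

where $-\infty<x_d<x_r<x_u<\infty$, the risk measure $\rho$ is law-invariant and convex, and the pricing density $Y=d\tilde P/dP$ has a continuous distribution. For Conditional Value-at-Risk, Li and Xu found optimal payoffs with at most one value strictly between the bounds. We determine how much risk is added in general when only $k$ such values are allowed.

The supremum of the added risk over all risk measures, markets and constraints is exactly $(x_u-x_d)/(1+m(k-1))$. Here $m(t)$ is the expected number of independent uniform variables on $(0,1)$ needed for their sum to exceed $t$. Over coherent risk measures the supremum is asymptotic to $(x_u-x_d)/(2k)$. For convex risk measures without the return constraint it is exactly $(x_u-x_d)/m(k)$.

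In a fixed market where $Y$ has a unimodal density satisfying a regularity condition, the worst case with the return constraint is asymptotic to $C(x_u-x_d)/(12k^2)$, with $C$ explicit. This holds for both convex and coherent risk measures, and covers the Black-Scholes model with a nonzero risk premium.

**Key Words:** risk minimization, Conditional Value-at-Risk, law-invariant risk measure, portfolio selection, Three-Line Configuration, quantization, inspection game

**JEL Classification:** G11, G32, C61

**Mathematics Subject Classification (2020):** 91G10, 91G70, 41A25

## 1 Introduction to the Main Problem

An investor in a complete market can buy any payoff within her budget, yet the optimal one is sometimes very simple. Li and Xu [10], [11] minimize Conditional Value-at-Risk (CVaR) under a lower bound on the expected value and bounds $x_d\le X\le x_u$ on wealth. In their main case the solution is a *Three-Line Configuration*. It pays $x_d$ where the pricing density is high, $x_u$ where it is low, and a single intermediate amount elsewhere. They propose extending the result to general law-invariant risk measures. We show how far such an extension can go, by computing the worst-case cost of insisting on three lines, or on any other number of lines.

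**Assumption 1.1** *The market is complete, with pricing measure $\tilde P$ equivalent to $P$, and $Y=d\tilde P/dP$ has a continuous distribution.*

We work with the static problem, which is problem (2) of [10] with a general risk measure. Fix $-\infty<x_d<x_r<x_u<\infty$, where $x_r$ is the initial capital compounded to the horizon.

**Two-Constraint Problem:**

$$\begin{aligned}
&\mathcal R=\inf_X\rho(X)\\
\text{subject to}\quad &E[X]\ge z,\quad(\textit{return constraint})\\
&\tilde E[X]=x_r,\quad(\textit{capital constraint})\\
&x_d\le X\le x_u\ \text{a.s.}
\end{aligned}\tag{1}$$

We consider only those $z$ for which (1) is feasible. Dropping the return constraint gives the **One-Constraint Problem**.

Throughout, $\rho:L^\infty\to\mathbb R$ is a law-invariant convex risk measure. That is, $\rho$ is convex and decreasing, satisfies $\rho(X+c)=\rho(X)-c$, and depends only on the $P$-law of $X$. It is *coherent* if it is also positively homogeneous.

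For $k\ge1$, let $\mathcal R_k$ be the infimum over the feasible payoffs that take at most $k$ values in the open interval $(x_d,x_u)$. Such a payoff is a **$(k+2)$-Line Configuration** if it is also a nonincreasing function of $Y$. It is then a portfolio of cash and at most $k+1$ digital options on $Y$. The case $k=1$ is that of [10]. Our object is the normalized gap

$$\Delta_k=\frac{\mathcal R_k-\mathcal R}{x_u-x_d}.$$

The upper bounds below are achieved by Line Configurations. The lower bounds hold for all payoffs with at most $k$ interior values.

There are two regimes.

* **All markets.** The supremum of $\Delta_k$ is $1/(1+m(k-1))$, with $m$ as in the abstract. For three, four and five lines this is $1/2$, $1/(1+e)$ and $1/(1+e^2-e)$. Coherent risk measures already force a supremum of at least $1/(2k+2)$. In the One-Constraint Problem the supremum over convex risk measures is $1/m(k)$, so three lines can cost up to the fraction $1/e$ of the range of wealth.

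* **A fixed market.** If $Y$ has a density $f$ satisfying Assumption 2.8, the worst gap in the Two-Constraint Problem is asymptotic to $C/(12k^2)$, where

$$C=\sup_{0\le a<b\le\infty}\frac{\left(\int_a^b\sqrt{f(y)}\,dy\right)^2}{\int_a^bP(Y>y)\,dy}.\tag{2}$$

In particular, in every Black-Scholes market with a nonzero risk premium there is a single coherent problem whose gap has exact order $k^{-2}$.

Earlier work describes optimizers for particular classes of risk measures. Schied [12] treats law-invariant risk measures without the return constraint, and finds step-function solutions for the quantile-based ones. Cherny [3] and He, Jin and Zhou [8] add the return constraint for weighted Value-at-Risk. The latter paper also describes asymptotically optimal strategies for law-invariant coherent risk measures. We know of no earlier sharp bound on $\Delta_k$.

Several ingredients are borrowed. The passage to quantile functions goes back to Dybvig [5]. The first risk measure in Lemma 2.3 is an adjusted Expected Shortfall in the sense of Burzoni, Munari and Wang [2]. The rounding problem of Lemma 2.4 is the linear-loss case of the inspection game studied by Diamond [4]. We claim no novelty for that lemma, and include a proof for completeness. Its value $1/e$ also appears in robust pricing; see Bergemann and Schlag [1]. The order $k^{-2}$ and the factor $1/12$ are familiar from quantization (Graf and Luschgy [7]), and that order also appears for priority classes in Wilson [14]. What is new here is the reduction of the portfolio problem, with its floor, cap and two constraints, to these approximation problems, together with the markets and risk measures that show the resulting constants to be sharp.

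Section 2 contains the statements and Section 3 the proofs. Section 4 describes what remains open.

## 2 Solution to the Main Problem

Replacing $\rho(X)$ by $(\rho(x_d+(x_u-x_d)X)+x_d)/(x_u-x_d)$ preserves convexity, coherence and law invariance. We therefore take $x_d=0$ and $x_u=1$ from now on.

Let $q_X$ be the quantile function of $X$ under $P$, and put

$$L_X(t)=\int_0^tq_X(u)\,du,\qquad A_t(X)=\frac{L_X(t)}t=-CVaR_t(X),\qquad 0<t\le1.$$

Assumption 1.1 makes the probability space atomless. On such a space every law-invariant convex risk measure has the form

$$\rho(X)=\sup_\mu\Big(\int CVaR_t(X)\,\mu(dt)-\alpha(\mu)\Big),$$

where $\mu$ ranges over the probability measures on $(0,1]$ and $\alpha$ is a penalty function. This is [6, Theorem 4.62], whose continuity hypothesis is automatic by [9] and [13]. Consequently

$$L_{X'}(t)\ge L_X(t)-\ell t\ \text{ for all }t\quad\Longrightarrow\quad\rho(X')\le\rho(X)+\ell.\tag{3}$$

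Write $\bar F(y)=P(Y>y)$ and $U=\bar F(Y)$. The variable $U$ is uniform under $P$.

**Lemma 2.1** *If $0\le X\le1$, then*

$$\tilde E[X]\ge\int_0^\infty L_X(\bar F(y))\,dy,$$

*with equality when $X=q_X(U)$. Moreover, a $(k+2)$-Line Configuration of the form $q(U)$ with price at most $x_r$ is dominated by one with price exactly $x_r$.*

The next lemma handles the floor, the cap and the return constraint together. For a partition $\mathcal P$ of an interval $J\subset[0,1]$ into finitely many intervals, called *cells*, let $e_{\mathcal P}\ge0$ be the piecewise linear interpolant of $L_X$ at the endpoints of the cells, minus $L_X$.

**Lemma 2.2** *Let $X$ be feasible for (1), and let $\ell>0$. There is an interval $J\subset[0,1]$, possibly empty, on whose interior $q_X>\ell$, with the following property. If $J$ is empty, or has a partition $\mathcal P$ into at most $k$ cells such that*

$$\int_{\{\bar F\in J\}}e_{\mathcal P}(\bar F(y))\,dy\le\ell\int_{\{\bar F\in J\}}\bar F(y)\,dy,\tag{4}$$

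*then there is a feasible $(k+2)$-Line Configuration $X'$ with $L_{X'}(t)\ge L_X(t)-\ell t$ for all $t$.*

The lower bounds use risk measures adapted to a given payoff.

**Lemma 2.3** *Let $X$ be bounded and $v\le E[X]$. Define*

$$\rho_X(X')=\sup_{0<t\le1}\big(A_t(X)-A_t(X')\big),\qquad
\rho_{X,v}(X')=\inf_{\kappa\ge0}\sup_{0<t\le1}\big(\kappa(A_t(X)-v)-A_t(X')\big).$$

*Both are law-invariant convex risk measures, and $\rho_{X,v}$ is coherent. Suppose $X$ is feasible and $\Delta_k<\ell$. Then some feasible $X'$ with at most $k$ interior values satisfies, for all $t$,*

$$A_t(X')\ge A_t(X)-\ell\qquad\text{if }\rho=\rho_X,\tag{5}$$

$$A_t(X')\ge\kappa A_t(X)+(1-\kappa)v-\ell\qquad\text{if }\rho=\rho_{X,v},\tag{6}$$

*where $\kappa\ge0$ does not depend on $t$.*

### 2.1 Case: All Markets

Put $m(t)=0$ for $t<0$. For $t\ge0$, let $m(t)$ be the expected number of independent uniform variables on $(0,1)$ needed for their sum to exceed $t$. Conditioning on the first variable gives

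$$m(t)=1+\int_{t-1}^tm(u)\,du,\qquad t\ge0.\tag{7}$$

On $[0,\infty)$ the function $m$ is strictly increasing and locally Lipschitz, with $m'(t)=m(t)-m(t-1)$ almost everywhere. We have $m(0)=1$, $m(1)=e$ and $m(2)=e^2-e$. Wald's identity gives $2t<m(t)\le2t+2$.

For a finite set $S\subset[0,1]$ containing $1$, let $\lceil x\rceil_S$ be the smallest point of $S$ that is at least $x$.

**Lemma 2.4** *Let $j\ge0$ be an integer.*

1. *For $0<u<1$ put $S_u=\{1\}\cup\{1-m(u+i)/m(j):0\le i<j\}$. Then for all $x\in[0,1]$,*
$$\int_0^1\big(\lceil x\rceil_{S_u}-x\big)\,du\le\frac1{m(j)},$$
*with equality if $x\le1-1/m(j)$.*

2. *There is a random variable $V_j$ with values in $[0,1-1/m(j)]$, equal to $0$ with positive probability, such that*
$$E\big[\lceil V_j\rceil_S-V_j\big]\ge\frac1{m(j)}$$
*for every $S$ consisting of $1$ and at most $j$ other points.*

The extremal markets are driven by one Brownian motion $W$, which generates the filtration. For $s>0$ and $0<\varepsilon\le1$, set $\theta=s/\sqrt T$ and $Z_t=\exp(-\theta W_t-\theta^2t/2)$. The market $\mathcal M(s,\varepsilon)$ has zero interest rate and one stock,

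$$\frac{dS_t}{S_t}=\frac{\theta\varepsilon Z_t}{1-\varepsilon+\varepsilon Z_t}\,dt+dW_t.$$

It is complete, with $Y=1-\varepsilon+\varepsilon Z_T$, so Assumption 1.1 holds. For $\varepsilon=1$ it is a Black-Scholes market.

Put $w=s+W_T/\sqrt T$ and $dP_s=Z_T\,dP$. Under $P_s$ the variable $w$ has the standard normal law $\gamma$, whose distribution function we denote by $N$. Under $P$ it is normal with mean $s$ and variance $1$. As $s\to\infty$, inequalities between tail averages become pointwise inequalities.

**Lemma 2.5** *Fix $\varepsilon$ and a nondecreasing $p:\mathbb R\to[0,1]$, and let $X=p(w)$ in $\mathcal M(s,\varepsilon)$. Suppose that, along a sequence $s\to\infty$, there are payoffs $0\le X_s\le1$ with at most $k$ interior values such that*

$$\tilde E[X_s]=\tilde E[X],\qquad A_t(X_s)\ge\kappa_sA_t(X)+d_s\ \text{ for all }t,$$

*where $\kappa_s\ge0$ and $(\kappa_s,d_s)\to(\kappa,d)$.*

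1. *If $\varepsilon=1$, there is a function $g:\mathbb R\to[0,1]$ with at most $k$ values in $(0,1)$ such that*
$$g\ge\kappa p+d\quad\gamma\text{-a.e.},\qquad\int g\,d\gamma\le\int p\,d\gamma.\tag{8}$$

2. *If $p\le\beta$ for some $\beta\in(0,1)$, $\varepsilon=(1-\beta)/2$, and $E[X_s]\ge E[X]$, then (8) holds for a function $g:\mathbb R\to[0,1]$ with at most $k$ positive values.*

**Theorem 2.6 (Two-Constraint Problem)** *Let $k\ge1$.*

1. *Under Assumption 1.1, for every feasible $X$ there is a feasible $(k+2)$-Line Configuration $X'$ such that*
$$\rho(X')\le\rho(X)+\frac1{1+m(k-1)}$$
*simultaneously for all law-invariant convex risk measures $\rho$.*

2. *The supremum of $\Delta_k$ over these risk measures, all markets satisfying Assumption 1.1, and all feasible $(x_r,z)$ equals $1/(1+m(k-1))$.*

3. *If only coherent risk measures are allowed, the supremum lies between $1/(2k+2)$ and $1/(1+m(k-1))$. It is therefore asymptotic to $1/(2k)$.*

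*The lower bounds in parts 2 and 3 hold already over the markets $\mathcal M(s,\varepsilon)$.*

**Theorem 2.7 (One-Constraint Problem)** *Let $k\ge1$. Under Assumption 1.1, $\Delta_k\le1/m(k)$ for every law-invariant convex risk measure and every $x_r$. In the Black-Scholes market with market price of risk $\theta$, the supremum of $\Delta_k$ over these risk measures and $x_r$ tends to $1/m(k)$ as $\theta\sqrt T\to\infty$.*

| Number of lines $k+2$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| Two constraints, convex (exact) | 0.5000 | 0.2689 | 0.1763 | 0.1304 |
| Two constraints, coherent (lower bound) | 0.2500 | 0.1667 | 0.1250 | 0.1000 |
| One constraint, convex (exact) | 0.3679 | 0.2141 | 0.1500 | 0.1154 |

Table 1: Supremum of $\Delta_k$ over all markets, to four decimals

The two exact rows differ because the return constraint can reserve the level $x_u$ for the best states. That level is then unavailable for approximating the lower tail.

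### 2.2 Case: A Fixed Market

**Assumption 2.8** *$Y$ has a positive, unimodal, continuously differentiable density $f$ on $(0,\infty)$, with $\int_0^\infty\sqrt f<\infty$ and*

$$K=\sup_{y>0}\frac{|f'(y)|}{f(y)^{3/2}}\min\Big\{\int_0^y\sqrt f,\ \int_y^\infty\sqrt f\Big\}<\infty.$$

For the Two-Constraint Problem in the given market, let $\bar\Delta_k$ be the supremum of $\Delta_k$ over all law-invariant convex risk measures and all feasible $(x_r,z)$. Let $\bar\Delta_k^{\rm coh}$ be the same supremum over the coherent ones.

**Theorem 2.9 (Sharp Rate in a Fixed Market)** *Under Assumptions 1.1 and 2.8, the constant $C$ in (2) is finite, and the following hold.*

1. *$\bar\Delta_k\le C/(2(k-1)^2)$ for all $k\ge2$.*

2. *$\displaystyle\lim_{k\to\infty}k^2\bar\Delta_k=\lim_{k\to\infty}k^2\bar\Delta_k^{\rm coh}=\frac C{12}$.*

3. *For each $C'<C$ there are a law-invariant coherent risk measure and a feasible pair $(x_r,z)$, none depending on $k$, for which $\liminf_k k^2\Delta_k\ge C'/12$.*

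**Example 2.10 (Black-Scholes Model)** Here $\ln Y$ is normal with mean $-s^2/2$ and variance $s^2$, where $s=|\theta|\sqrt T>0$. The density $f$ is unimodal. The substitution $\zeta=(\ln y-s^2/2)/(s\sqrt2)$ gives

$$\sqrt{f(y)}\,dy=\big(2\sqrt{2\pi}\,s\big)^{1/2}N'(\zeta)\,d\zeta.$$

Since $\ln f$ is a quadratic polynomial in $\zeta$, we have $|f'|f^{-3/2}=O((1+|\zeta|)/N'(\zeta))$. Also $N(-|\zeta|)=O(N'(\zeta)/(1+|\zeta|))$. Hence Assumption 2.8 holds. Taking $a=0$ and $b=\infty$ in (2) shows that $C\ge2\sqrt{2\pi}\,s$.

The numerical example in [10] has $\theta=1.5$ and $T=2$. In that market CVaR has a three-line solution, while $\lim_k k^2\bar\Delta_k^{\rm coh}\ge\sqrt\pi/2$.

## 3 Proofs

**Proof of Lemma 2.1.** By Fubini's theorem, $\tilde E[X]=\int_0^\infty E[X\mathbb I_{\{Y>y\}}]\,dy$. For any event $B$ we have $E[X\mathbb I_B]\ge L_X(P(B))$. Equality holds when $X=q_X(U)$ and $B=\{U\le t\}$. Since $\{Y>y\}=\{U\le\bar F(y)\}$ almost surely, the first assertion follows.

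For the second, raise the payoff to $1$ on $\{U>t\}$. This adds no interior value. As $t$ decreases from $1$ to $0$, the price rises continuously to $1>x_r$. ◇

**Proof of Lemma 2.2.** Write $L=L_X$ and $q=q_X$, and put

$$a(t)=L(t)-\ell t,\qquad b(t)=L(1)-1+t,\qquad\hat L=\max\{0,a,b\}.$$

The function $\hat L$ is convex, with slopes in $[0,1]$. Because $0\le q\le1$,

$$L(t)-\ell t\le\hat L(t)\le L(t),\qquad\hat L(0)=0,\qquad\hat L(1)=L(1).$$

By convexity, $\{a\le0\}$ is an interval $[0,t_1]$. The function $a-b$ is strictly decreasing, nonnegative at $0$ and negative at $1$. Let $t_2$ be its zero.

If $t_1\ge t_2$, then $\hat L=\max\{0,b\}$. In this case take $J=\emptyset$ and $L^*=\hat L$.

Otherwise take $J=[t_1,t_2]$. Then $\hat L=0$ to the left of $J$, $\hat L=a$ on $J$, and $\hat L=b$ to the right of $J$. Since $a$ is convex, vanishes at $t_1$ and is positive afterwards, $q>\ell$ on the interior of $J$. Let $L^*$ be obtained by replacing $\hat L$ with its chord on each cell of $\mathcal P$. Thus $L^*(t)=L(t)-\ell t+e_{\mathcal P}(t)$ on $J$, and $L^*\le L$ off $J$.

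In both cases $L^*$ is convex and piecewise linear, with at most $k$ slopes other than $0$ and $1$. Let $q^*$ be its derivative and $X^*=q^*(U)$. This is a $(k+2)$-Line Configuration with $L_{X^*}=L^*\ge\hat L$ and $E[X^*]=L(1)\ge z$. By Lemma 2.1 and (4),

$$\tilde E[X^*]=\int_0^\infty L^*(\bar F(y))\,dy\le\int_0^\infty L(\bar F(y))\,dy\le x_r.$$

The second part of Lemma 2.1 now gives $X'$. ◇

**Proof of Lemma 2.3.** Each $A_t$ is law-invariant, increasing, concave and positively homogeneous, and $A_t(X'+c)=A_t(X')+c$. This proves the claims about $\rho_X$.

The supremum in the definition of $\rho_{X,v}$ is jointly convex and positively homogeneous in $(\kappa,X')$. Its infimum over $\kappa\ge0$ is therefore convex and positively homogeneous in $X'$. Monotonicity and cash invariance are inherited from $A_t$. Taking $t=1$ for the lower bound and $\kappa=0$ for the upper bound gives

$$-E[X']\le\rho_{X,v}(X')\le\|X'\|_\infty.$$

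So $\rho_{X,v}$ is finite and coherent.

Finally, $\rho_X(X)=0$ and $\rho_{X,v}(X)\le-v$. If $\Delta_k<\ell$, some feasible $X'$ with at most $k$ interior values has $\rho(X')<\rho(X)+\ell$. This gives (5) or (6). ◇

**Proof of Lemma 2.4.** *Part 1.* If $x>1-1/m(j)$, the bound is immediate. Otherwise write $x=1-m(t)/m(j)$ with $0\le t\le j$. Let $\sigma$ be the largest point of $u+\mathbb Z$ not exceeding $t$. Then $\lceil x\rceil_{S_u}=1-m(\sigma)/m(j)$, including when $\sigma<0$. For uniform $u$, the point $\sigma$ is uniform on $(t-1,t]$. By (7), the integral equals

$$\frac1{m(j)}\Big(m(t)-\int_{t-1}^tm\Big)=\frac1{m(j)}.$$

*Part 2.* Let $\tau\in[0,j]$ satisfy $P(\tau\ge t)=m(j-t)/m(j)$ for $0\le t\le j$. Put $V_j=1-m(\tau)/m(j)$. Then $P(V_j=0)=1/m(j)$. The case $j=0$ is trivial, so let $j\ge1$.

Adding points to $S$ does not increase $\lceil V_j\rceil_S$. Neither does lowering a point of $(1-1/m(j),1)$ to $1-1/m(j)$. We may thus assume that the points other than $1$ are $1-m(t_i)/m(j)$, with $0\le t_1\le\dots\le t_j\le j$. With $t_0=-1$,

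$$m(j)^2E\big[1-\lceil V_j\rceil_S\big]=\sum_{i=1}^j\big(m(t_i)-m(t_{i-1})\big)m(j-t_i).\tag{9}$$

We show that the choice $t_i=u+i-1$ maximizes (9), for every $u\in(0,1)$. Define

$$\Psi(t)=\int_0^tm'(r)\,m(j-1-r)\,dr\quad(0\le t\le j),\qquad\Psi(-1)=0,$$

$$D(r,t)=\big(m(t)-m(r)\big)m(j-t)-\Psi(t)+\Psi(r).$$

The function $\Psi$ is nondecreasing, and is constant on $[j-1,j]$. From $m'(t)=m(t)-m(t-1)$ we obtain, for almost every $t\in(0,j)$,

$$\partial_tD(r,t)=\big(m(r)-m(t-1)\big)\,m'(j-t).$$

This has three consequences.

* We have $D(-1,t)\le D(-1,0)=m(j)$, with equality for $0\le t\le1$.
* For $0\le r\le j-1$, the maximum of $D(r,\cdot)$ is attained at $r+1$. The derivative of $r\mapsto D(r,r+1)$ is almost everywhere
$$m'(r+1)\big[m(j-r-1)-m(j-r-2)-m'(j-r-1)\big]=0.$$
So this maximum always equals $D(j-1,j)=m(j)-m(j-1)$.
* For $j-1\le r\le j$, we have $D(r,t)\le D(r,j)=m(j)-m(r)\le m(j)-m(j-1)$.

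The sum in (9) equals $\sum_iD(t_{i-1},t_i)+\Psi(t_j)$. It is therefore at most

$$m(j)+(j-1)\big(m(j)-m(j-1)\big)+\Psi(j),$$

with equality when $t_i=u+i-1$. Hence $E\lceil V_j\rceil_S\ge E\lceil V_j\rceil_{S_u}$ for every $u$. Integrate over $u$ and use the equality in part 1. ◇

**Proof of Lemma 2.5.** Let $E_s$ denote expectation under $P_s$, so that $\tilde E=(1-\varepsilon)E+\varepsilon E_s$. In both parts the hypotheses imply $E_s[X_s]\le E_s[X]=\int p\,d\gamma$.

Put $g_s(x)=q_{X_s}(N(x-s))$. The payoff $g_s(w)$ has the same $P$-law as $X_s$. Lemma 2.1, applied to the density $Z_T$, gives

$$\int g_s\,d\gamma\le E_s[X_s]\le\int p\,d\gamma.$$

The functions $g_s$ are nondecreasing. By Helly's theorem, we may pass to a subsequence along which $g_s\to g$ pointwise and the $k$ interior levels converge. Then $g$ has at most $k$ interior values, and $\int g\,d\gamma\le\int p\,d\gamma$.

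Fix $x\in\mathbb R$ and take $t=N(x-s)$. Then

$$g_s(x)\ge A_t(X_s)\ge\kappa_sE[p(w)\mid w\le x]+d_s.$$

For each $\eta>0$, we have $N(x-\eta-s)/N(x-s)\to0$ as $s\to\infty$. The conditional expectation therefore tends to $p(x-)$. This proves (8).

In part 2, the capital constraint also gives

$$P(X_s=1)\le E[X_s]\le E[X]+\frac{\varepsilon}{1-\varepsilon}\le\beta+\frac{1-\beta}{1+\beta}<1.$$

Since $N(x-s)\to0$, it follows that $g_s(x)<1$ for each fixed $x$ and all large $s$. Every positive value of $g$ is thus a limit of one of the $k$ interior levels. ◇

**Proof of Theorem 2.6.** Put $j=k-1$ and $\ell_0=1/(1+m(j))$, so that $(1-\ell_0)/m(j)=\ell_0$.

*Upper bound.* Let $X$ be feasible, and apply Lemma 2.2 with $\ell=\ell_0$. We may assume $J=[t_1,t_2]$ is nonempty. On its interior, $\hat q=q_X-\ell_0$ takes values in $[0,1-\ell_0]$. With $S_u$ from Lemma 2.4, define

$$\hat q_u(t)=(1-\ell_0)\Big\lceil\frac{\hat q(t)}{1-\ell_0}\Big\rceil_{S_u}.$$

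Then $\hat q_u\ge\hat q$ and $\int_0^1(\hat q_u(t)-\hat q(t))\,du\le\ell_0$.

The level sets of $\hat q_u$ give a partition $\mathcal P_u$ of $J$ into at most $k$ cells. On each cell the average of $\hat q$ is at most the constant value of $\hat q_u$. If $c$ is the left endpoint of the cell containing $t$, it follows that

$$e_{\mathcal P_u}(t)\le\int_c^t(\hat q_u-\hat q)\le\int_{t_1}^t(\hat q_u-\hat q).$$

The average over $u$ of the last expression is at most $\ell_0t$. By Fubini's theorem, (4) holds for some $u$. Lemma 2.2 and (3) prove part 1, and with it the upper bounds in parts 2 and 3.

*Lower bound for convex risk measures.* Fix $\beta\in(0,1)$ and $0<\ell<\beta\ell_0$. Put $\eta=\beta\ell_0-\ell$, and choose $w_1$ with $N(-w_1)<\eta$. Let $V:\mathbb R\to[0,1]$ be nondecreasing, with the law of $V_j$ under $\gamma$. Define

$$p(x)=\begin{cases}\beta\big(\ell_0+(1-\ell_0)V(x)\big),&x\le w_1,\\ \beta,&x>w_1.\end{cases}$$

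In $\mathcal M(s,(1-\beta)/2)$ take $X=p(w)$, $x_r=\tilde E[X]$, $z=E[X]$ and $\rho=\rho_X$.

Suppose $\Delta_k<\ell$ along a sequence $s\to\infty$. By (5) and part 2 of Lemma 2.5, there is a function $g$ with at most $k$ positive values such that $g\ge p-\ell\ge\eta$ almost everywhere and $\int g\,d\gamma\le\int p\,d\gamma$. Put

$$g_1=\min\Big\{1,\frac{g-\eta}{\beta(1-\ell_0)}\Big\}.$$

Outside a null set, $g_1\ge V$, the function $g_1$ takes at most $k$ values, and $g_1=1$ on $(w_1,\infty)$. Part 2 of Lemma 2.4 gives $\int g_1\,d\gamma\ge E[V_j]+1/m(j)$. Therefore

$$\int g\,d\gamma\ge\eta+\beta\big(\ell_0+(1-\ell_0)E[V_j]\big)\ge\eta+\int p\,d\gamma-N(-w_1)>\int p\,d\gamma,$$

a contradiction. Hence $\Delta_k\ge\ell$ for all large $s$. Letting $\ell\uparrow\beta\ell_0$ and then $\beta\uparrow1$ proves part 2.

*Lower bound for coherent risk measures.* We use an elementary fact. If a variable with at most $k$ values dominates a uniform variable on $(0,b)$, its mean is at least

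$$\frac{b(k+1)}{2k}.\tag{10}$$

To see this, truncate at $b$ and call the values $l_1\le\dots\le l_k=b$, with $l_0=0$. The mean is at least

$$\frac1b\sum_il_i(l_i-l_{i-1})=\frac b2+\frac1{2b}\sum_i(l_i-l_{i-1})^2\ge\frac b2+\frac b{2k}.$$

Fix $\beta\in(0,1)$ and $0<\ell<1/(2k+2)$. Put $p_0=(2N-1)^+$. Under $\gamma$, this function is zero with probability $1/2$ and otherwise uniform on $(0,1)$. In $\mathcal M(s,(1-\beta)/2)$ take

$$X=\beta p_0(w),\qquad x_r=\tilde E[X],\qquad z=E[X],\qquad\rho=\rho_{X,\beta/2}.$$

The last choice is allowed for large $s$, since $E[X]\to\beta$.

Suppose $\Delta_k<\beta\ell$ along a sequence $s\to\infty$. Inequality (6) at $t=1$ shows that the corresponding $\kappa_s$ are bounded, so we may assume $\kappa_s\to\kappa$. Apply part 2 of Lemma 2.5 and divide by $\beta$. We obtain $g_0\ge0$, with at most $k$ positive values, such that

$$g_0\ge\kappa p_0+d\ \text{ a.e.},\qquad d=\frac{1-\kappa}2-\ell,\qquad\int g_0\,d\gamma\le\frac14.$$

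If $d>0$, then $g_0-d$ takes at most $k$ values almost everywhere and dominates $\kappa p_0$. By (10) and $\kappa=1-2\ell-2d$,

$$\int g_0\,d\gamma\ge d+\kappa\,\frac{k+1}{4k}\ge(1-2\ell)\frac{k+1}{4k}.$$

If $d\le0$, put $b=\kappa+d=(\kappa+1-2\ell)/2$, which lies in $(0,\kappa]$. The function $\kappa p_0+d$ is positive with probability $b/(2\kappa)$, and is then uniform on $(0,b)$. By (10) and the inequality $b^2\ge\kappa(1-2\ell)$,

$$\int g_0\,d\gamma\ge\frac{b^2}{\kappa}\,\frac{k+1}{4k}\ge(1-2\ell)\frac{k+1}{4k}.$$

In both cases the right side exceeds $1/4$, a contradiction. Letting $\ell\uparrow1/(2k+2)$ and $\beta\uparrow1$ gives the lower bound in part 3. The asymptotic statement follows from $1+m(k-1)>2k-1$. ◇

**Proof of Theorem 2.7.** Put $\ell_0=1/m(k)$, and take $j=k$ in Lemma 2.4. For a feasible $X$, define

$$q_u=\begin{cases}0,&q_X\le\ell_0,\\ \lceil q_X-\ell_0\rceil_{S_u},&q_X>\ell_0.\end{cases}$$

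Then $q_u\ge q_X-\ell_0$ and $\int_0^1q_u\,du\le q_X$. For some $u$, the $(k+2)$-Line Configuration $q_u(U)$ therefore has price at most $\tilde E[q_X(U)]\le x_r$. Lemma 2.1 and (3) give $\Delta_k\le\ell_0$.

For the converse, let $V$ be nondecreasing with the law of $V_k$ under $\gamma$. Put $p=\ell_0+V$. Then $p\le1$ and $\int p\,d\gamma<1$. In $\mathcal M(s,1)$ take $X=p(w)$, $x_r=\tilde E[X]$ and $\rho=\rho_X$. The gap depends on a Black-Scholes market only through $s$, because Lemma 2.1 reduces both infima to problems about quantile functions and $\bar F$.

Suppose $\Delta_k<\ell<\ell_0$ along a sequence $s\to\infty$, and put $\eta=\ell_0-\ell$. Part 1 of Lemma 2.5 gives a function $g$ with at most $k$ interior values such that $g\ge V+\eta$ almost everywhere and $\int g\,d\gamma\le\int p\,d\gamma$. In particular $\gamma(g<1)>0$.

Outside a null set, the function $g-\eta\mathbb I_{\{g<1\}}$ dominates $V$ and takes at most $k$ values other than $1$. Part 2 of Lemma 2.4 gives

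$$\int g\,d\gamma\ge\eta\,\gamma(g<1)+E[V_k]+\ell_0>\int p\,d\gamma,$$

a contradiction. ◇

**Proof of Theorem 2.9.** For $0<t<1$ put

$$h(t)=\frac1{f(\bar F^{-1}(t))},\qquad\Lambda(t)=\int_0^t\sqrt h.$$

For an interval $J$, write $\Lambda(J)=\int_J\sqrt h$ and $\nu(J)=\int_Jt\,h(t)\,dt$. The substitution $t=\bar F(y)$ turns $dy$ into $h(t)\,dt$. Thus

$$C=\sup_J\frac{\Lambda(J)^2}{\nu(J)},$$

and (4) reads $\int_Je_{\mathcal P}h\le\ell\,\nu(J)$. By Assumption 2.8, $h$ is monotone on either side of some point $t^*$, and

$$\Big|\frac{d\ln h}{d\Lambda}\Big|\le\frac K{\min\{\Lambda,\Lambda(1)-\Lambda\}}.\tag{11}$$

*Finiteness of $C$.* Define $\bar t$ by $\Lambda(\bar t)=\Lambda(1)/2$, and let $t\le\bar t$. By (11), $h\le2^Kh(t)$ on the interval where $\Lambda(t)/2\le\Lambda\le\Lambda(t)$. Hence $\Lambda(t)/2\le2^{K/2}t\sqrt{h(t)}$. For $J\subset[0,\bar t]$ this gives

$$\nu(J)=\int_Jt\sqrt h\,d\Lambda\ge2^{-2-K/2}\Lambda(J)^2.$$

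For $J\subset[\bar t,1]$, the Cauchy-Schwarz inequality gives $\nu(J)\ge\bar t\int_Jh\ge\bar t\,\Lambda(J)^2$. Splitting a general interval at $\bar t$ shows that $C<\infty$.

*Estimates on one cell.* On a cell $I=[c,d]$,

$$e_{\mathcal P}(t)=\int_{(c,d)}G(r,t)\,dq_X(r),\qquad G(r,t)=\frac{(r\wedge t-c)(d-r\vee t)}{d-c}.\tag{12}$$

For $r\in I$ put $B(r)=\int_c^dG(r,t)h(t)\,dt$. Then $\int_Je_{\mathcal P}h=\int_JB\,dq_X$, and $dq_X$ has total mass at most $1$. Refining the partition can only decrease $B$.

If $h$ is monotone on $I$, then

$$B(r)\le\tfrac12\Lambda(I)^2.\tag{13}$$

For nonincreasing $h$, this follows from $G(r,t)\le t-c$ and $(t-c)\sqrt{h(t)}\le\Lambda(t)-\Lambda(c)$. The other case is symmetric.

If $\max_Ih\le e^\delta\min_Ih$, the identity $\int_c^dG(r,t)\,dt=(r-c)(d-r)/2$ gives

$$B(r)\le\tfrac12e^\delta\big(\Lambda(r)-\Lambda(c)\big)\big(\Lambda(d)-\Lambda(r)\big).\tag{14}$$

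*Part 1.* Divide any interval $J$ into $k-1$ cells of equal $\Lambda$-length, and add the node $t^*$ if it lies in $J$. By (13),

$$\int_Je_{\mathcal P}h\le\frac{\Lambda(J)^2}{2(k-1)^2}\le\frac{C\,\nu(J)}{2(k-1)^2}.$$

Lemma 2.2 and (3) prove part 1.

*Asymptotic upper bound.* Fix an integer $M\ge1$, and take $k$ so large that $n=k-6M-8>2(M+1)$. Given $J=[t_1,t_2]$, put $\eta=\Lambda(J)/n$. For $u$ uniform on $(0,1)$, partition $J$ at the following nodes:

* the points where $\Lambda\in\Lambda(t_1)+\eta(u+\mathbb Z)$;
* the points at $\Lambda$-distance $i\eta/3$ from either endpoint of $J$, for $1\le i\le3(M+1)$;
* the point $t^*$, if it lies in $J$.

There are at most $k$ cells.

If $r$ is within $\Lambda$-distance $(M+1)\eta$ of an endpoint of $J$, then (13) gives $B(r)\le\eta^2/18$.

Otherwise, the cell of the shifted grid that contains $r$ is at $\Lambda$-distance at least $M\eta$ from both $0$ and $1$. By (11), inequality (14) applies to it with $\delta=K/M$. The position of $r$ in this cell is uniform in the $\Lambda$-coordinate. Hence the average of $B(r)$ over $u$ is at most

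$$\frac{e^{K/M}\eta^2}2\int_0^1u(1-u)\,du=\frac{e^{K/M}\eta^2}{12}.$$

It follows that, for some $u$,

$$\int_Je_{\mathcal P}h\le\frac{e^{K/M}\Lambda(J)^2}{12n^2}\le\frac{e^{K/M}C}{12n^2}\,\nu(J).$$

The coefficient of $\nu(J)$ does not depend on $J$ or $X$. So Lemma 2.2 and (3) give $\bar\Delta_k\le e^{K/M}C/(12n^2)$. Letting $k\to\infty$ and then $M\to\infty$, we obtain

$$\limsup_{k\to\infty}k^2\bar\Delta_k\le\frac C{12}.\tag{15}$$

*Lower bound.* Choose $J=[t_1,t_2]\subset(0,1)$ with $\Lambda(J)^2/\nu(J)>C'$. This is possible because both $\Lambda(J)$ and $\nu(J)$ depend continuously on the endpoints. Define $q=0$ to the left of $J$, $q=1$ to the right of $J$, and

$$q(t)=\frac{\Lambda(t)-\Lambda(t_1)}{\Lambda(J)}\quad\text{on }J.$$

Put $X=q(U)$, $L=L_X$, $x_r=\tilde E[X]$, $z=E[X]$ and

$$v=\frac1{\nu(J)}\int_JL\,h.$$

The number $v$ is a weighted average of the $A_t(X)$ over $t\in J$, so $0<v\le E[X]$. Take $\rho=\rho_{X,v}$. None of these choices depends on $k$.

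Let $\ell>\Delta_k$. By (6), there are a feasible $X'$ with at most $k$ interior values and a number $\kappa\ge0$ such that

$$L_{X'}(t)\ge L^\kappa(t):=\kappa L(t)+\big((1-\kappa)v-\ell\big)t.$$

Lemma 2.1 and the capital constraint give $\int_0^1(L_{X'}-L)h\le0$. We split this integral into three parts.

* On $[t_2,1]$, the cap and the return constraint give $L_{X'}(t)\ge z-(1-t)=L(t)$.
* On $[0,t_1]$, we have $L=0$ and $L_{X'}(t)\ge((1-\kappa)v-\ell)^+t$.
* On $J$, the choice of $v$ gives $\int_J(L^\kappa-L)h=-\ell\,\nu(J)$.

Therefore

$$\ell\,\nu(J)\ge\int_J(L_{X'}-L^\kappa)h+\big((1-\kappa)v-\ell\big)^+\nu([0,t_1]).\tag{16}$$

Both terms on the right are nonnegative. From the second,

$$\kappa\ge1-c_J\ell,\qquad c_J=\frac1v\Big(1+\frac{\nu(J)}{\nu([0,t_1])}\Big).$$

To bound the first term, fix $\delta>0$. Choose $M$ nodes in $J$, independent of $k$, such that $\ln h$ varies by at most $\delta$ on each of the resulting subintervals. Add the kinks of $L_{X'}$. This gives a partition $\mathcal P$ with at most $k+2+M$ cells, on each of which $L_{X'}$ is affine.

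An affine function above $L^\kappa$ on a cell is above the chord of $L^\kappa$. Hence $L_{X'}-L^\kappa\ge\kappa e_{\mathcal P}$ on $J$. On a cell $I$ we use (12), together with $q'=\sqrt h/\Lambda(J)$ and $\iint G=|I|^3/12$, to get

$$\int_Ie_{\mathcal P}h\ge\frac{(\min_Ih)^{3/2}|I|^3}{12\Lambda(J)}\ge\frac{e^{-3\delta/2}\Lambda(I)^3}{12\Lambda(J)}.$$

Sum over the cells and apply Jensen's inequality. Then (16) yields

$$\ell\ge\kappa b_k\ge(1-c_J\ell)b_k,\qquad b_k=\frac{e^{-3\delta/2}\Lambda(J)^2}{12\,\nu(J)\,(k+2+M)^2}.$$

This holds for every $\ell>\Delta_k$, so $\Delta_k\ge b_k/(1+c_Jb_k)$. Letting $k\to\infty$ and then $\delta\downarrow0$ proves part 3. Part 2 follows from part 3, (15) and $\bar\Delta_k^{\rm coh}\le\bar\Delta_k$. ◇

## 4 Future Work

For coherent risk measures, Theorem 2.6 determines the worst gap over all markets asymptotically, but for fixed $k$ it gives only two bounds. For the Three-Line Configuration the exact value lies between $1/4$ and $1/2$, and we have not found it. It would also be useful to characterize the markets in which $\bar\Delta_k=O(k^{-2})$, since Assumption 2.8 is only shown to be sufficient. Finally, all the results here require $x_u<\infty$. Without a cap, the gap would have to be measured on some scale other than $x_u-x_d$.
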